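# The information about $f_{\rm NL}$ in the first $k$ sample moments of independent pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact local model of CMB non-Gaussianity with $n$ independent, noiseless pixels, known variance $\sigma^2$ and $0<\sigma f_{\rm NL}<1/2$. Moment estimators have squared error of order $1/n$, while an estimator based on the smallest pixel achieves $n^{-4}$. We ask how much of this gap can be closed by an arbitrary function of the first $k$ sample moments. For fixed $f_{\rm NL}$ and $k\to\infty$ with $k\le n^{1-\alpha}$, $\alpha>0$, we find the optimal asymptotic variance, including its constant. It is proportional to $n^{-1}k^{-3/2}$ up to $k\approx\frac14\log n$, and to $n^{-1}k^{-3}\log^{3/2}(n/k)$ when $k\gg\log n$. In the second range it is far below the classical bound for moment estimators. We also show that, when $n\to\infty$ first and then $f_{\rm NL}\to0$, halving the variance of the optimal cubic estimator requires moments up to order about $47\,(\sigma f_{\rm NL})^4\exp\{1/(12\sigma^2f_{\rm NL}^2)\}$.

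## 1. Introduction

In the local model of primordial non-Gaussianity, a map with $n$ independent pixels has the form
$$Y_i=U_i+f_{\rm NL}(U_i^2-\sigma^2),\qquad U_i\ \text{independent } N(0,\sigma^2).\tag{1.1}$$
We take the model to be exact and $\sigma$ to be known. After rescaling, $\sigma=1$ and the parameter is $\phi=\sigma f_{\rm NL}$. We assume $0<\phi<1/2$; negative values correspond to changing the sign of the data.

Babich [2] and Creminelli et al. [4] expand the likelihood in powers of $\phi$ and conclude that a suitably normalized three-point function exhausts the information. Tenorio [13] objected that the support of the exact model depends on $\phi$, a point taken up by Verde et al. [14]. He compared the third and fifth moments with a likelihood-based estimate computed from the smallest pixel, whose squared error decays like $n^{-4}$. This is the rate associated with an inverse square root singularity of the density (Ibragimov & Has'minskii [6]).

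Yet the first $n$ sample moments determine the unordered sample, and with it the smallest pixel. Somewhere between order $3$ and order $n$, the moments must therefore acquire the missing information. We ask where this happens and how fast.

Recall the classical theory for a fixed order $k$ (Hansen [5]). The best asymptotic variance of a consistent smooth function of the first $k$ sample moments is $1/(nI_k)$, where
$$I_k(\phi)=\sup_{\deg p\le k}\frac{\big(\partial_\phi\,{\rm E}\,p(Y)\big)^2}{{\rm Var}\,p(Y)}.\tag{1.2}$$
Jarrett [7] studied this quantity as an approximation to the Fisher information, and Carron [3] used it for lognormal fields. Kagan & Nagaev [8] asked how many sample moments stay close to their population values. We know of no earlier determination of the information that remains when they do not. Two examples indicate what to expect.

**Example.** At $\phi=0$ the estimators $Y^3/6$ and $Y^5/60$ have variances $15/36$ and $945/3600$. This is the advantage of the fifth moment observed in [13]. However, integration by parts gives $\partial_\phi{\rm E}\,p(Y)={\rm E}\,[p(U)(U^3-3U)]$ at $\phi=0$. Hence $I_k(0)=6$ for every $k\ge3$. The optimal cubic estimator $(Y^3-3Y)/6$ beats both, and no higher moment improves on it.

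**Example.** Let $X=\theta+Z^2/2$ with $Z$ standard normal. The Laguerre polynomials $L_j^{(-1/2)}(X-\theta)$, $j\ge1$, are orthogonal with variances $\binom{2j}{j}4^{-j}$, and their derivatives have mean $-1$. The analogue of (1.2) is therefore
$$\sum_{j=1}^k4^j\Big/\binom{2j}{j}\sim\tfrac23\sqrt\pi\,k^{3/2}.$$
Setting $k=n$ would predict a squared error of order $n^{-5/2}$, whereas the sample minimum achieves $n^{-4}$. So the classical formula must fail at some order.

We will prove three things about (1.1): (i) for small $\phi$, $I_k$ stays near $6$ until $k$ is exponentially large in $1/\phi^2$; (ii) for fixed $\phi$ and growing $k$, the classical formula is correct up to $k\approx\frac14\log n$; (iii) from there to $k=n^{1-\alpha}$ the moments are *more* informative than it predicts, by an explicit amount.

Section 2 treats $I_k$. Section 3 lets $k$ grow with $n$ and contains the main result. Auxiliary results are proved in the Appendix.

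## 2. The fixed order case

### 2.1. The fold

Let $g$ be the standard normal density, and put $H(u)=u^2-1$, $a=1/(2\phi)$ and $\ell_\phi=\phi+1/(4\phi)$. Then $Y=\phi(U+a)^2-\ell_\phi$, and we call $U=-a$ the *fold*. Define
$$b=\frac{H(a)}{\phi},\qquad J=\frac{\pi}{12}\,b^2g(a)=\frac{\sqrt{2\pi}}{384}\,\frac{(1-4\phi^2)^2}{\phi^6}\,e^{-1/(8\phi^2)}.\tag{2.1}$$

Take $\phi$ as a reference value and let the data be generated by $\phi+h$, with $h\ge0$ small. Let $W_h=\pm\{(Y+\ell_\phi)/\phi\}^{1/2}$, with an independent fair sign. Then
$$W_h^2=(U+a)^2+hH(U)/\phi=(1+h/\phi)(U+a_h)^2+\varepsilon^2,\tag{2.2}$$
where $a_h=1/(2\phi+2h)$ and $\varepsilon^2=(\ell_\phi-\ell_{\phi+h})/\phi\sim bh$. Knowing the first $k$ sample moments is the same as knowing the sample sum of $q(W_h)$ for every $q$ in the space $\mathcal P$ of even polynomials of degree at most $2k$.

Write $P_h$ for the law of $W_h$, $\rho_h$ for its density, and $\eta_h=P_h-P_0$. We have $\rho(w):=\rho_0(w)=g(a)e^{-w^2/2}\cosh aw$. For fixed $\phi$, a change of variables in (2.2) gives
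$$\rho_h(w)\ge c\,e^{-w^2/2}\quad(|w|>\varepsilon),\qquad \Big|\log\frac{\rho_h(w)}{\rho(w)}\Big|\le Ch\,(w^{-2}+w^2)\quad(|w|\ge2\varepsilon).\tag{2.3}$$

For smooth even $\psi$, the derivative of $P_h\psi={\rm E}\,\psi(W_h)$ at $h=0$ is
$$D(\psi)={\rm E}\Big[\psi'(U+a)\,\frac{aH(U)}{U+a}\Big]=\int\frac{\psi'(w)}{2w}\,m(w)\,dw.\tag{2.4}$$
Here $m$ is the even part of $H(w-a)g(w-a)/\phi$, so $m(w)=bg(a)(1+O(a^2w^2))$ for $|w|\le1/a$. Since $D(1)=0$, we have $I_k=\sup_{q\in\mathcal P}D(q)^2/P_0q^2$.

### 2.2. A test function and a filter

Near the fold, polynomials will behave like functions whose frequencies are bounded by a number $\omega\to\infty$. We introduce two objects adapted to this. Fix $0<\delta<1/10$.

Let $F$ be real and even, with $\widehat F\ge0$ smooth and supported in $(-1+2\delta,1-2\delta)$. Put $f(w)=F(\omega w)$. If $h\omega^2\to0$, then
$$\frac{d}{dh}P_hf\sim-\frac{b\,g(a)\,\omega}{4}\int|\xi|\widehat F(\xi)\,d\xi,\qquad P_hf^2\sim{\rm Var}\,f(W_h)\sim\frac{g(a)}{2\pi\omega}\int\widehat F^2.\tag{2.5}$$
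To see this, substitute $s=\omega(U+a_h)$ in (2.2) and use $\int F'(s)s^{-1}ds=-\frac12\int|\xi|\widehat F$. The region $|U+a_h|>\omega^{-1/2}$ contributes less than any power of $1/\omega$. Elsewhere $g(U)\sim g(a)$ and $H(U)\sim H(a)$. For $h=0$ the same argument applies when $\phi\to0$ with $a^2=O(\log\omega)$.

The squared derivative divided by the variance is thus asymptotic to $\mathcal E_FJ\omega^3$, where
$$\mathcal E_F=\frac{3\big(\int|\xi|\widehat F\big)^2}{2\int\widehat F^2}.$$
Letting $\delta\to0$ and $\widehat F\to|\xi|\,1_{|\xi|<1}$ in $L^2$ makes $\mathcal E_F\to1$.

Next put $B=\log^2k$, $r=B/\omega$ and $\Omega=(1+4\delta)\omega$. Rescale a fixed smooth even cutoff to obtain $\chi$, with $0\le\chi\le1$, equal to $1$ on $[-r,r]$ and supported in $[-2r,2r]$. Define
$$\kappa(w)=c_\kappa\,\frac{\sin\Omega w}{\pi w}\,e^{-\delta\omega w^2/(2r)}\chi(w),\qquad\int\kappa=1.\tag{2.6}$$
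This is a sinc kernel with a Gaussian multiplier (see Schmeisser & Stenger [12]). Regard $D$ as an even distribution and let $\dot\rho=\kappa*(\chi D)$. This function is supported in $[-4r,4r]$, and $\int\psi\dot\rho=D(\chi\cdot(\kappa*\psi))$.

### 2.3. Moment information

**Result 1.** *(a) For fixed $\phi\in(0,1/2)$, $I_k(\phi)\sim J\,(2k)^{3/2}$ as $k\to\infty$.*

*(b) If $\phi\to0$ and $k\ge3$ varies so that $J\,(2k)^{3/2}\to\lambda\in[0,\infty)$, then $I_k(\phi)\to6+\lambda$.*

*Proof:* Take $R=\sqrt{8k}$ and $\omega=\sqrt{2k}$ in the Appendix. In (b), the polynomial $Y^3-3Y$ gives $I_3\ge6+o(1)$, so by monotonicity in $k$ we may assume $\lambda>0$. In both cases, then, $k\to\infty$ and $a^2=O(\log k)$.

By Result 4 there is a $p\in\mathcal P$ for which $P_0(p-f)^2$ and $D(p-f)$ are exponentially small in $k$. With (2.5), this gives the lower bound in (a). In (b), the $L^2$ mass of $p$ concentrates on an event of vanishing probability, and $(Y^3-3Y)^2$ is uniformly integrable. The two polynomials are therefore asymptotically uncorrelated, and their best combination gives $6+\mathcal E_F\lambda$ in the limit.

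For the upper bound, let $q\in\mathcal P$ with $P_0q^2=1$. Since $\rho\ge e^{-a^2/2}g$, the coefficients of $q$ in the orthonormal Hermite basis are at most $k^C$. Cauchy's formula for the generating function, on the circle of radius $\sqrt j$, gives
$$|{\rm He}_j(x+iy)|/\sqrt{j!}\le Cj^{1/4}e^{x^2/4+\sqrt j\,|y|}\qquad(j\ge1).$$
So $q$, $q'$ and $q''$ are bounded by $k^Ce^{\omega|{\rm Im}\,z|}$ on $|z|\le1$. Result 3(a) now shows that $D(\chi\cdot(q-\kappa*q))\to0$ uniformly in $q$.

Let $v(u)=aH(u)/(u+a)$ and $\tau=Uv(U)-v'(U)$. Gaussian integration by parts in $D((1-\chi)q)$ yields
$$D(q)={\rm E}\big[\,q\,\{(1-\chi)\tau+\dot\rho/\rho\}\,\big]+o(1),$$
with functions of $w$ evaluated at $U+a$. By Result 3(b), ${\rm E}(\dot\rho/\rho)^2\sim J\Omega^3$.

In (a), ${\rm E}(1-\chi)^2\tau^2=O(r^{-3})=o(\omega^3)$. In (b), split this expectation into three regions:

- On $|U+a|>a/2$, $\tau\to U^3-3U$, and dominated convergence gives $6+o(1)$.
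- On $1/a<|U+a|\le a/2$, the contribution is $O(a^{10}e^{-a^2/8})$.
- On $r\le|U+a|\le1/a$, we have $|\tau|\le Ca^3(U+a)^{-2}$, and the contribution is $O(a^6g(a)r^{-3})=O(B^{-3})$.

Only the last region meets the support of $\dot\rho$, so the cross term tends to zero. Apply Cauchy–Schwarz and let $\delta\to0$. ∎

Taking $\lambda=6$, the least order that halves the variance $1/(6n)$ is asymptotic, as $\phi\to0$, to
$$\tfrac12\big(2304/\sqrt{2\pi}\big)^{2/3}\phi^4e^{1/(12\phi^2)}\approx47.3\,\phi^4e^{1/(12\phi^2)}.$$

## 3. The general case

We now let $k$ depend on $n$ and allow every measurable function of the first $k$ sample moments. Define
$$R=\min\big\{\sqrt{8k},\ \sqrt{2\log(n/k)}\big\},\qquad\omega=\frac{2k}{R}+\frac R4,\qquad s_n^2=\frac1{nJ\omega^3}.\tag{3.1}$$
The zeros of the Hermite polynomial of degree $2k$ extend to about $\sqrt{8k}$, while $\sqrt{2\log(n/k)}$ is roughly the level exceeded by $k$ pixels. The smaller of the two sets the range on which the sample constrains a polynomial.

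**Result 2.** *Fix $0<\alpha<1$, and let $k\to\infty$ with $k\le n^{1-\alpha}$. Let $\phi\in(0,1/2)$ and $Z\sim N(0,1)$.*

*(a) For any estimators $T_n$ that depend only on the first $k$ sample moments, and any loss $\mathcal L(x)\ge0$ that is a nondecreasing function of $|x|$,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\phi|\le cs_n}{\rm E}_\theta\,\mathcal L\Big(\frac{T_n-\theta}{s_n}\Big)\ge{\rm E}\,\mathcal L(Z).$$

*(b) There are such estimators $\widehat\phi_n$, not depending on $\phi$, for which $(\widehat\phi_n-\theta_n)/s_n\Rightarrow Z$ under every sequence of true values $\theta_n\to\phi$.*

In particular,
$$s_n^{-2}=nJ\,(2k)^{3/2}\ \text{ if }k\le\tfrac14\log\frac nk,\qquad s_n^{-2}\sim nJ\Big(\frac{2k^2}{\log(n/k)}\Big)^{3/2}\ \text{ if }k\gg\log n.$$
The first expression agrees with Result 1(a). The second exceeds it by the unbounded factor $(k/\log(n/k))^{3/2}$.

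### 3.1. The lower bound

Fix $t>0$ and let $h=ts_n$. Then $h\omega^2=O(n^{-\alpha/2})$, $\varepsilon=o(r)$ and $\varepsilon=o(1/k)$. The full sample separates $P_h$ from $P_0$ easily. We replace $P_h$ by a smoothed version that the moments cannot tell apart from it:
$$\widetilde P_h=P_0+(1-\chi)\eta_h+\kappa*(\chi\eta_h).\tag{3.2}$$
This measure has mass one and agrees with $P_h$ outside $[-4r,4r]$. On that interval its density $\widetilde\rho_h$ is $(1+o(1))\rho$, by (2.3) and Result 3(c). So it is a probability measure. The same two statements give
$$\big\|\widetilde\rho_h/\rho-1-h\dot\rho/\rho\big\|_{L^2(P_0)}=O(hr^{-3/2})+o(h\omega^{3/2})=o(n^{-1/2}).$$

Moreover, $h\dot\rho/\rho\to0$ uniformly, and $nh^2\int\dot\rho^2/\rho\to t^2(1+4\delta)^3$. Expanding the logarithm and applying Lindeberg's theorem, we obtain under $P_0$
$$\log\frac{d\widetilde P_h^{\,n}}{dP_0^n}=t\,Z_n-\tfrac12t^2(1+4\delta)^3+o_P(1),\qquad Z_n\Rightarrow N\big(0,(1+4\delta)^3\big),$$
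where $Z_n$ does not depend on $t$. The smoothed models, indexed by $t\ge0$, thus converge to a Gaussian shift.

Every finite subset of the line has a translate in $[0,\infty)$. The Hájek–Le Cam minimax theorem [10] therefore gives the bound in (a) for the smoothed models, with $(1+4\delta)^{-3/2}Z$ in place of $Z$.

By Result 7, for each $t$ the laws of the first $k$ sample moments under $P_h$ and $\widetilde P_h$ differ by $o(1)$ in total variation. So the bound transfers to $T_n$ for bounded losses. Truncating $\mathcal L$ and letting $\delta\to0$ proves (a). ∎

### 3.2. Moment estimates

Let $\theta$ be the true value. The estimates below are uniform on compact subsets of $(0,1/2)$. We first describe one step of refinement.

Suppose that $\omega_1\to\infty$, $\omega_1\le\omega$, and that an estimate $\widetilde\phi$ has error $O_P(\omega_1^{-2}n^{-\alpha/4})$. Put $h_n=\omega_1^{-2}n^{-\alpha/8}$. Following Le Cam's discretization device, use the reference value
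$$\phi=h_n\big(\lfloor\widetilde\phi/h_n\rfloor-2\big).$$
With probability tending to one, this is one of at most four deterministic values, and $h=\theta-\phi\in[h_n,4h_n]$. We treat each such value as fixed.

Let $f(w)=F(\omega_1w)$, and let $\mathbb P_n$ denote the sample average. We construct a function $T$ of the moments, and a known function $e$, such that
$$T-e(h)=(\mathbb P_n-P_h)f+o_P\big((n\omega_1)^{-1/2}\big),\qquad e'(u)=\frac d{du}P_uf+o(1)\ \text{ on }[0,5h_n].\tag{3.3}$$

*If $k\le\log^2n$,* we need only $\omega_1=\omega$. Take $p$ from Result 4, and set
$$T=\mathbb P_np,\qquad e(u)=P_uf+{\rm E}\big[(p-f)(W_u);\ |U|\le\sqrt{2\log n}\,\big].$$
With probability tending to one, all pixels satisfy the restriction on $U$. Under that restriction $|W_u|\le|U|+O(1)$. Also, either $R^2=8k$ or $R\sim\sqrt{2\log n}$. So Result 4 and Chebyshev's inequality give (3.3).

*If $k>\log^2n$,* form the Gauss quadrature rule with $\lfloor k/2\rfloor$ nodes for the empirical law of the $Y_i$. It is determined by the first $k$ moments. Let $T$ be its value on $f$, viewed as a function of $Y$, and let $e(u)=P_uf$. Result 5 gives (3.3).

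Now solve $e(\widehat h)=T$ on $[0,5h_n]$. Since $(n\omega_1^3)^{-1/2}=o(h_n)$, it follows from (2.5) and (3.3) that a unique solution exists with probability tending to one.

By (2.2), ${\rm E}\,|f(W_h)-F(\omega_1(U+1/2\theta))|^2=o(1/\omega_1)$. So the leading term in (3.3) is asymptotically the same for all the reference values. It is an average of bounded variables, and $n/\omega_1\to\infty$. By Lindeberg's theorem and (2.5), $\phi+\widehat h$ is asymptotically normal with mean $\theta$ and variance $1/(\mathcal E_FnJ\omega_1^3)$.

To start, invert ${\rm E}Y^3=6\theta+8\theta^3$, which gives error $O_P(n^{-1/2})$, and take $\omega_1=\min(\omega,n^{\alpha/8})$. After a step at frequency $\omega_1$ the error is $O_P(\omega_1^{-2}n^{-\alpha/2})$. This permits a step at frequency $\min(\omega,\omega_1n^{\alpha/8})$. A bounded number of steps reaches $\omega$. Letting $\mathcal E_F\to1$ sufficiently slowly with $n$ proves (b). ∎

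## 4. Summary

For independent pixels and fixed $0<\sigma f_{\rm NL}<1/2$, the first $k$ sample moments carry information $nJ\omega^3$ about $\sigma f_{\rm NL}$ when $k\to\infty$ and $k\le n^{1-\alpha}$. Up to order $\frac14\log n$ this is the classical value. Beyond it, the sample is too small to explore the tails that dominate the variance of a polynomial, and the information grows faster. Even so, $n^{1-\alpha}$ moments leave a squared error of order at least $n^{-4+3\alpha}$, so they cannot match the smallest pixel.

Result 1 shows, at fixed order, how the perturbative conclusion of [2] coexists with the objection in [13]. For every $\phi\in(0,1/2)$, higher moments improve on the cubic estimator by an arbitrarily large factor. For small $\phi$, the order required is exponentially large.

These are statements about information rather than practical recipes, since the moments are assumed to be known exactly. We have not treated correlated pixels, instrumental noise, $\phi\ge1/2$ or orders $k=n^{1-o(1)}$.

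## Appendix A. Proofs of the auxiliary results

Throughout, $k\to\infty$, $R\to\infty$, $R^2\le8k$ and $\omega=2k/R+R/4$. Thus $\omega\ge\sqrt{2k}\ge R/2$ and $2k\le\omega R\le4k$. The parameter $\phi$ stays away from $1/2$ and satisfies $a^2=O(\log k)$, so $ar\to0$. Constants may depend on $\delta$ and $F$, and in the setting of Section 3 also on $\phi$, $\alpha$ and $t$.

**Result 3.** *(a) If $Q$ is holomorphic on $|z|\le1/2$ and $|Q(z)|\le e^{(1+3\delta)\omega|{\rm Im}\,z|}$ there, then $|Q-\kappa*Q|\le Ce^{-\delta B/2}$ on $[-2r,2r]$.*

*(b) $\int\dot\rho^2/\rho\sim J\Omega^3$.*

*(c) If $\phi$ is fixed and $h\omega^2B\to0$, then $h\dot\rho$ and $\kappa*(\chi\eta_h)$ are uniformly $O(h\omega^2)$, and their difference has $L^2$ norm $o(h\omega^{3/2})$.*

*Proof:* (a) First take $c_\kappa=1$. In $\int\kappa(w)Q(x+w)\,dw$, the range $|w|>r$ contributes $O(e^{-\delta B/2})$. On $[-r,r]$, indent the path below $0$ and split the sine into two exponentials. Move the two paths to the upper and lower halves of the boundary of the square $|{\rm Re}\,w|,|{\rm Im}\,w|\le r$. The residue at $0$ gives $Q(x)$. On that boundary, with $w=u+iv$, the integrands are at most
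$$r^{-1}\exp\{-\delta\omega|v|-\delta\omega(u^2-v^2)/(2r)\}\le r^{-1}e^{-\delta B/2}.$$
The case $Q=1$ shows that the normalizing constant is $1+O(e^{-\delta B/2})$.

(b) Integration by parts gives $\zeta\int\chi(w)w^{-1}\sin\zeta w\,dw=\pi|\zeta|+O(1/r)$. Hence, by (2.4),
$$D(\chi\cos\zeta w)=-\tfrac\pi2\,b\,g(a)\,\big\{|\zeta|\,(1+O(a^2r^2))+O(1/r)\big\}.$$
The function $\widehat\kappa(\omega\xi)$ is the indicator of $|\xi|\le1+4\delta$ convolved with an approximate identity whose absolute moments are bounded. It therefore converges to that indicator almost everywhere and is $O((1+|\xi|)^{-6})$. Plancherel's theorem gives $\int\dot\rho^2\sim g(a)J\Omega^3$. Finally, $\rho\sim g(a)$ on $[-4r,4r]$.

(c) Let $\psi(w)=\Psi(w^2)$ be smooth and supported in $[-2r,2r]$. Then $\|\Psi'\|_\infty\le\|\psi''\|_\infty$ and $\|\Psi''\|_\infty\le\|\psi^{(4)}\|_\infty$. Taylor's theorem in (2.2) gives
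$$|\eta_h\psi|\le Ch\|\psi''\|_\infty,\qquad|\eta_h\psi-hD(\psi)|\le Ch^2r\|\psi^{(4)}\|_\infty.\tag{A.1}$$
So the Fourier transform of the difference in (c) is at most $Ch^2r(|\zeta|+\omega)^4|\widehat\kappa(\zeta)|$. Fourier inversion and Plancherel's theorem finish the proof. ∎

We next need some standard logarithmic potentials (see [11]), normalized to vanish at the origin. The arcsine law on $[-t,t]$ has potential
$$A_t(z)=\log\big|z/t+\sqrt{z^2/t^2-1}\big|\ge0.$$
The semicircle measure of mass $t^2/4$ on the same interval has potential $G_t=\frac12\int_0^tA_u\,u\,du$. For $|z|<t$,
$$A_t(z)=\Big|{\rm Im}\,\arcsin\frac zt\Big|,\qquad G_t(z)=\frac{{\rm Re}\,z^2}{4}+\frac12\Big|{\rm Im}\int_0^z\sqrt{t^2-u^2}\,du\Big|.\tag{A.2}$$
Also $G_t(x)\le x^2/4$ for all real $x$. Both potentials are nondecreasing in $|{\rm Re}\,z|$ along horizontal lines, since the level curves of $A_u$ are ellipses.

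The measures $\nu$ used below are combinations of these, with total mass $2k$ and radii comparable to $R$. Let $V$ be the normalized potential of $\nu$, and let $c_\nu=\int\log|u|\,d\nu(u)$. If the counting function of a finite set $X\subset[-R,R]$ is within $O(1)$ of the distribution function of $\nu$, then
$$\sum_{x\in X}\log\max(|z-x|,k^{-2})=V(z)+c_\nu+O(\log(k+|z|)).\tag{A.3}$$
Indeed, the truncated logarithm has supremum and total variation $O(\log(k+|z|))$ on $[-R,R]$, and the truncation changes its $\nu$-integral by $O(1)$.

We also use Hermite's formula. Let $f(w)=F(\omega_1w)$ with $1\le\omega_1\le\omega$. Let $p$ interpolate $f$ at the zeros, all real and counted with multiplicity, of an even polynomial $\Pi$. Then $p$ is even, and for $|{\rm Im}\,z|<\delta R$,
$$f(z)-p(z)=\frac{\Pi(z)}{2\pi i}\int_{|{\rm Im}\,\zeta|=\delta R}\frac{f(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-z)}.\tag{A.4}$$
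On these two lines, $|f(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{(1-2\delta)\delta\omega R}$ for every $N$.

**Result 4.** *Let $f(w)=F(\omega w)$. There is a $p\in\mathcal P$ such that*
$$M(w)=|(f-p)(w)|+|(f-p)'(w)/w|$$
*has the following property. Suppose that $|W|\le|U|+o(R)$ on an event $\mathcal A$, and that either $R^2=8k$ or $|U|\le(1+o(1))R$ on $\mathcal A$. Then, for large $k$,*
$${\rm E}\big[(1+U^2)^2M(W)^2;\mathcal A\big]\le e^{-\delta^2k}.$$

*Proof:* Let $\nu$ have potential $V=G_R+(2k-R^2/4)A_R$. Let $\Pi$ be $e^{-c_\nu}$ times the monic polynomial with zeros $\pm t_j$, where $\nu[0,t_j]=j-\frac12$ for $1\le j\le k$.

By (A.2) and $R\le2\omega$, on the lines in (A.4) we have $V\ge V(i\delta R)\ge(1-\delta)\delta\omega R$. Hence (A.3), (A.4) and $\omega R\ge2k$ give
$$|f-p|(z)\le(k+|z|)^Ce^{V(z)-2\delta^2k}\qquad(|{\rm Im}\,z|\le1).$$
The functions $V(Rz)/k$ are uniformly equicontinuous, so a displacement of $z$ by at most $1$ changes $V$ by $o(k)$. Cauchy's estimate for $(f-p)''$ and the evenness of $f-p$ now give
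$$M(w)\le(k+|w|)^Ce^{V(w)-2\delta^2k+o(k)}.$$

On $\mathcal A\cap\{|U|\le C'R\}$ we have $2V(W)\le U^2/2+o(k)$. For $|U|>C'R$ with $C'$ large, the bound $V(w)\le Ck\log(2+|w|/R)$ gives $2V(W)\le U^2/4$; this case occurs only when $R^2=8k$. Integrating against $g$ proves the claim. ∎

The next result rests on a phenomenon familiar from the Lanczos method [9]: a polynomial can spend a few of its zeros to cancel sparse outlying points.

**Result 5.** *In Section 3.2, if $k>\log^2n$, then $|T-\mathbb P_nf|\le2e^{-\delta^2k}$ with probability tending to one.*

*Proof:* Here $R^2=2\log(n/k)$ and $\omega R\sim2k$. Let $R_1=(1+\delta^2)R$, and let $\mathcal O$ be the set of pixels with $|W_i|>R_1$. The Gaussian tail bound gives $|\mathcal O|=o_P(k)$. Also $\max|W_i|\le CR$ with probability tending to one, because $R^2\ge2\alpha\log n$.

With $N=\lfloor(1-\delta^2)k/2\rfloor$ and $\mathsf T_{2N}$ the Chebyshev polynomial, put
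$$\Pi(w)=\mathsf T_{2N}(w/R_1)^2\prod_{i\in\mathcal O}(1-w^2/W_i^2)^2.$$
Then $\Pi\ge0$ and $\mathbb P_n\Pi\le1$. With probability tending to one, $\Pi$ has degree at most $k-2$ in $Y$.

On the lines in (A.4), each factor of the product is bounded away from zero. Since $|\mathsf T_{2N}(\zeta/R_1)|\ge\sinh(2NA_{R_1}(\zeta))$, we get
$$|\Pi(\zeta)|\ge\exp\{2k\delta(1-3\delta^2)-o_P(k)\}.$$
So (A.4) gives $|f-p|\le e^{-\delta^2k}\Pi$ on the real line.

The quadrature rule has positive weights. Its nodes lie between the extreme pixels, so they correspond to real $w$. It agrees with $\mathbb P_n$ on $p$ and on $\Pi$. Therefore $|T-\mathbb P_nf|\le2e^{-\delta^2k}\,\mathbb P_n\Pi$. ∎

It remains to compare the moments under $P_h$ and $\widetilde P_h$. We show that small displacements of sample points can absorb their difference. The use of a vector field to bound the effect of a shift follows the variational method of Artstein et al. [1].

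Let $0=t_0<t_1<\dots<t_k$ have gaps at least $1/k$, and put $\beta=1/(2k\log k)$. Fix a smooth density supported on $[-1,1]$ with finite Fisher information. For $1\le j\le k$, let $\gamma_j$ be its rescaling to $[t_j-\beta,t_j+\beta]$. For $x$ in the product of these intervals, define
$$L_j(w)=\frac w{x_j}\prod_{i\ne j}\frac{w^2-x_i^2}{x_j^2-x_i^2},\qquad\Lambda_j(w)=\int_0^wL_j\ \in\mathcal P.$$

**Result 6.** *Draw $m_j\ge1$ points from each $\gamma_j$, all independently, and let $S(q)$ be the sum of $q$ over these points. For any deterministic linear functional $\Delta$ on $\mathcal P$ with $\Delta(1)=0$,*
$$d_{\rm TV}(S+\Delta,S)\le\frac C\beta\sum_{j=1}^km_j^{-1/2}\,\|\Delta(\Lambda_j)\|_{L^2(\gamma_1\times\dots\times\gamma_k)}.$$

*Proof:* Put $u_j(x)=\Delta(\Lambda_j)$. Interpolating the odd polynomial $q'$ gives $\Delta(q)=\sum_jq'(x_j)u_j(x)$.

For a point $X_i$ of cluster $j$, average $u_j(x)$ over all selections $x$ of one point per cluster that include $X_i$. Let $v_i$ be this average divided by $m_j$. Then $\sum_iv_iq'(X_i)=\Delta(q)$, so the derivative of $S$ along the vector field $v$ is $\Delta$. For smooth bounded $\Phi$, integration by parts gives
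$$\frac d{ds}{\rm E}\,\Phi(S+s\Delta)=-{\rm E}\Big[\Phi(S+s\Delta)\sum_j\ \sum_{i\text{ in cluster }j}\Big(\partial_iv_i+v_i\frac{\gamma_j'}{\gamma_j}(X_i)\Big)\Big].$$
Given the other clusters, the $m_j$ terms of cluster $j$ are independent and centered.

The function $u_j$ depends on $x_j$ only through the denominator of $L_j$, whose logarithmic derivative is $O(k\log k)=O(1/\beta)$. So $|\partial_ju_j|\le C|u_j|/\beta$, and $u_j$ changes by a bounded factor as $x_j$ varies. Each term therefore has $L^2$ norm at most $C\|u_j\|_2/(\beta m_j)$. Add variances within each cluster, use the triangle inequality over clusters, and integrate over $0\le s\le1$. ∎

**Result 7.** *In Section 3.1, the total variation distance between the laws of the first $k$ sample moments under $P_h$ and under $\widetilde P_h$ tends to zero.*

*Proof:* We use two families of clusters. The first has centers $t_j=j/k$.

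For the second, let $R'=(1-\delta)R$. Let $\nu$ have potential
$$V=G_{R'}+(2k-R'^2/4)\,\bar A,$$
where $\bar A$ is the average of $A_u$ over $(1-\delta)R'\le u\le R'$. The density of $\nu$ is $O(k/R)$, so the centers defined by $\nu[0,t_j]=j-\frac12$ have the required gaps. By (A.2), for large $k$,
$$V(x)\ge x^2/4\quad(|x|\le R'),\qquad V(z)\le(1+3\delta)\omega|{\rm Im}\,z|+1\quad(|z|\le1).\tag{A.5}$$

*Coupling.* Give each cluster the weight $p_j=c\beta e^{-t_j^2/2}$. Since $\varepsilon=o(1/k)$, (2.3) shows that for small $c$ the measure $\sum p_j\gamma_j$, summed over both families, is dominated by the law of $|W|$ under both $P_h$ and $\widetilde P_h$.

Couple the two laws as follows. With probability $p_j$, both draws equal one point from $\gamma_j$. Otherwise use a maximal coupling of the remainders. The draws differ with probability $d=d_{\rm TV}(P_h,\widetilde P_h)$, and in that case both lie in $[0,4r]$. By (2.3), $\chi\eta_h$ has total variation $O(\varepsilon)$. Since $\|\kappa\|_1=O(\log B)$,
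$$nd\le n^{o(1)}(n/\omega)^{3/4}=n^{o(1)}(n/k)^{3/4}.$$

Because $R'^2/2\le(1-\delta)^2\log(n/k)$, every $np_j$ exceeds a fixed positive power of $n$. So, with probability tending to one, all cluster counts satisfy $m_j\ge np_j/2$.

Condition on the cluster labels and on all draws outside the clusters. The two vectors of sample sums then differ by a fixed functional $\Delta$. We apply Result 6 to $\Delta-{\rm E}\Delta$ with the first family, and to ${\rm E}\Delta$ with the second.

*The fluctuation.* Measure lengths in units of $1/k$, so that $0\le w\le s:=4rk$. Then $s\le2BR=n^{o(1)}$, $s=o(k)$ and $s^2/k=o(\log n)$.

Replacing $w$ by $z=w+i$ increases $|L_j|$. Moving the nodes to the integers then changes $|L_j(z)|$ by a bounded factor, since each node moves by at most $1/(2\log k)$. For integer nodes,
$$L_j(z)=\frac{2j\,\Pi(z)}{(z^2-j^2)\,\Pi'(j)},\qquad\Pi(z)=\frac{\sin\pi z}{\pi}\prod_{l>k}\Big(1-\frac{z^2}{l^2}\Big)^{-1}.$$
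Here $|\Pi'(j)|\ge1$, $|\Pi(z)|\le Ce^{2s^2/k}$ and $|z^2-j^2|\ge j^2/(1+s)$. In the original units, it follows that $|\Lambda_j|\le\beta\,n^{o(1)}/j$ on $[0,4r]$.

For each $x$, the variance of $\Delta(\Lambda_j)$ is at most $4nd\,\sup_{[0,4r]}\Lambda_j^2$. On the event that all $m_j\ge np_j/2$, the bound of Result 6 therefore has expectation at most
$$n^{o(1)}(k/n)^{1/2}(n/k)^{3/8}\sum_{j\le k}j^{-1}\le n^{-\alpha/8+o(1)}\to0.$$

*The mean.* For the second family, apply (A.3) to the numerator and the denominator of $L_j$. With (A.5), this gives
$$|L_j(z)|\le k^Ce^{-t_j^2/4}e^{(1+3\delta)\omega|{\rm Im}\,z|}\qquad(|z|\le1).$$
By integration and by Cauchy's estimate on circles of radius $1/\omega$, the same bound holds for $\Lambda_j$ and $\Lambda_j''$ on $|z|\le1/2$, with a larger $C$.

By (3.2), ${\rm E}\Delta(\Lambda_j)=n\,\eta_h\big(\chi\cdot(\Lambda_j-\kappa*\Lambda_j)\big)$. So (A.1) and Result 3(a) yield
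$$|{\rm E}\Delta(\Lambda_j)|\le nh\,k^Ce^{-\delta B/2}e^{-t_j^2/4}.$$
Since $m_j\ge cn\beta e^{-t_j^2/2}/2$, the bound of Result 6 is at most $\sqrt n\,h\,k^{C}e^{-\delta B/2}$. This tends to zero because $\sqrt n\,h\to0$ and $B=\log^2k$.

Adding the two bounds and averaging over the conditioning completes the proof. ∎
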